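# Stackelberg Games with $k$ Followers and Noisy Gradients: A Tight $k^{5/3}$ Rate at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a leader facing $k$ followers who play an unconstrained, strongly monotone game whose gradient operator is Lipschitz and has a Lipschitz Jacobian. A query returns an unbiased, bounded-variance estimate of the gradient of one player's cost. Niu, Wang and Ziani (2025) asked for lower bounds for multi-follower problems and for a better dependence on $k$, and they left the noisy case unanalyzed. We answer both questions in the noisy case, for fixed problem constants, condition number at least 3 and unrestricted dimension. Once $\epsilon$ is below a constant times $k^{-1/6}$, finding an $\epsilon$-stationary Stackelberg equilibrium takes $\Theta(k^{5/3}\epsilon^{-6})$ queries. The lower bound holds for all randomized algorithms. The matching algorithm probes each follower while a random coalition of about $k^{2/3}$ followers deviates, and coalitions of this order are necessary. Suppose the exact equilibrium is supplied, but at most $m$ followers may deviate from it in a query. Then the complexity for small $\epsilon$ is $\Theta\big(k^2\epsilon^{-6}/\sqrt{\min\{m,k^{2/3}\}}\big)$. In particular, unilateral deviations, from which the Lagrangian of Niu et al. is built, cost $\Theta(k^2\epsilon^{-6})$.

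## 1 Introduction

To improve its strategy, the leader of a Stackelberg game must know how the followers' equilibrium would react. This sensitivity is a second-order quantity. Fully first-order methods recover it by moving the followers slightly away from equilibrium and comparing gradients.

Niu, Wang and Ziani (2025) brought this approach to games with $k$ followers through the Lagrangian

$$
f(x,\mathbf y)+\lambda\sum_{i=1}^k\big(g_i(x,y_i,y^*_{-i}(x))-g_i(x,\mathbf y^*(x))\big).\tag{1}
$$

Here the cost $g_i$ of follower $i$ is evaluated only at *unilateral deviations*: follower $i$ moves while all others stay at the equilibrium $\mathbf y^*(x)$. They state a bound of $O(k^2\epsilon^{-6-\alpha})$ exact gradient evaluations for any $\alpha>0$, and suggest in a footnote that the method extends to noisy gradients. They list lower bounds and the dependence on $k$ as open problems.

With exact gradients, a deviation can be made arbitrarily small at no cost. With noise, small deviations are hard to measure and large ones are biased, so the choice of deviation determines the complexity. Unilateral deviations look like the natural choice, because moving other followers seems only to add error. We show that they are polynomially suboptimal, and we find the best possible rate.

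### 1.1 Our Contributions

All results are under Assumptions 1–3 below, whose smoothness constants refer to the gradient operator of the whole game. In the first two items we suppress every parameter except $k$, $m$ and $\epsilon$.

- **An algorithm.** Random coalitions of $\lfloor k^{2/3}\rfloor$ followers give a fully first-order method that uses $O(k^{5/3}\epsilon^{-6}+k^2\epsilon^{-4})$ noisy queries (Theorem 5.1).
- **A matching lower bound for every coalition size.** For small $\epsilon$, positive noise and condition number at least 3, every randomized algorithm needs $\Omega(k^{5/3}\epsilon^{-6})$ queries, even with scalar followers. If only $m\le k^{2/3}$ followers may deviate from a supplied equilibrium, the complexity is $\Theta(k^2m^{-1/2}\epsilon^{-6})$ (Theorem 5.2 and Corollary 5.4). Thus no noisy method that queries the followers only at the profiles in (1) can beat $k^2\epsilon^{-6}$.
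- **Tightness in the other parameters.** Let $k\ge2$, let the condition number $\kappa$ be at least 6, and let the initial gap and the leader's smoothness be below explicit thresholds. Then the leading term of our upper bound is optimal up to an absolute constant (Theorem 5.3). With unit Lipschitz constants it scales as $k^{5/3}\kappa^{11}\epsilon^{-6}$ times the gap and the variance.

Our lower bounds need noise and a high-dimensional leader. They say nothing about exact gradients.

### 1.2 Related Work

**Stackelberg Games.** Ho, Niu, Vitercik and Wang (2026) use exact gradients and the same assumptions on the followers' game as ours. They obtain $\tilde O(k^2\epsilon^{-2})$ queries, and linear dependence on $k$ when the game's Jacobian is symmetric. They also show how differences of the followers' gradients produce products with the transposed Jacobian, an idea that we use. We know of no earlier tight dependence on $k$ for coupled followers with noisy gradients.

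**Bilevel Optimization.** For one follower, Kwon et al. (2023) gave a stochastic fully first-order method, and Chen, Ma and Zhang (2025) reached $\tilde O(\epsilon^{-6})$. Kwon, Kwon and Lyu (2024) proved an $\Omega(\epsilon^{-6})$ bound for an oracle that is reliable only near the follower's optimum. For the standard oracle, this exponent was shown to be optimal by Gu, Wu and Yang (2026), Pan and Yang (2026), and Zhang et al. (2026). The last paper determines the leading term $\kappa^{11}\epsilon^{-6}$ up to logarithms. Hu et al. (2023) treat many uncoupled lower-level problems with second-order oracles. The outer structure of our algorithm follows the finite-difference methods of Yang, Xiao and Ji (2023) and Pan and Yang (2026).

**Hard Instances and Random Perturbations.** We use a variant of the chain of Carmon et al. (2020), with the cutoff and Bernoulli oracle of Arjevani et al. (2023). As in Pan and Yang (2026) and Zhang et al. (2026), we split the chain into a public part held by the leader and a bounded part carried by the lower level. Our progress argument is also of their type. Simultaneous and sparse random perturbations are familiar from zeroth-order optimization (Spall, 1992; Ohta et al., 2020). Our new ingredients are the bias bound for coalitions (Lemma 4.1) and the $k$-follower construction that matches it (Lemma 5.6).

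## 2 Preliminaries

Norms are Euclidean norms for vectors and operator norms for linear and multilinear maps. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. The letter $C$ denotes absolute constants.

### 2.1 Stackelberg Game

The leader chooses $x\in\mathbb R^{n_0}$ and follower $i\in[k]$ chooses $y_i\in\mathbb R^{n_i}$. Write $w=(x,\mathbf y)$. The leader's cost is $f(w)$, and follower $i$ has a twice continuously differentiable cost $g_i(w)$. The gradient operator is
$$V(w)=(\nabla_{y_1}g_1(w),\dots,\nabla_{y_k}g_k(w)).$$

**Assumption 1 (Strong monotonicity).** For every $x$, the map $V(x,\cdot)$ is $\mu_g$-strongly monotone.

The followers then have a unique Nash equilibrium $\mathbf y^*(x)$, the zero of $V(x,\cdot)$ (Facchinei and Pang, 2003). Put $w^*(x)=(x,\mathbf y^*(x))$ and $F(x)=f(w^*(x))$.

**Assumption 2 (Smoothness).** As functions of $w$, the maps $V$, $DV$ and $\nabla f$ are Lipschitz with constants $\ell_{g,1}$, $\ell_{g,2}$ and $\ell_{f,1}$, respectively.

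**Assumption 3 (Boundedness).** We have $\|\nabla_{\mathbf y}f\|\le\ell_{f,0}$, $F(0)-\inf F\le\Delta$ and $\|\mathbf y^*(0)\|\le1$.

The conditions on $V$ are Assumption 3.4 of Ho et al. (2026). Niu et al. state smoothness for each $g_i$ but use it as a bound on $V$. The two versions can differ by a factor $\sqrt k$. Our upper bound uses the version for $V$, and the hard games of Theorem 5.2 satisfy both.

All constants are positive and known. We abbreviate
$$
\kappa=\ell_{g,1}/\mu_g,\qquad B=\ell_{f,0}/\mu_g,\qquad L=\ell_{f,1}+B\ell_{g,2}.
$$

**Definition 2.1.** A pair $(x,\mathbf y)$ is an *$\epsilon$-stationary Stackelberg equilibrium* if $\|\nabla F(x)\|\le\epsilon$ and $g_i(x,\mathbf y)\le\min_{y_i'}g_i(x,y_i',y_{-i})+\epsilon$ for all $i$.

### 2.2 Noisy Oracles

**Definition 2.2 (Standard oracle).** A query names one of $f,g_1,\dots,g_k$ and a point $w$. The answer is an unbiased estimate of that function's full gradient at $w$. It has variance at most $\sigma^2$ and uses fresh randomness.

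**Definition 2.3 ($m$-deviation oracle).** A query names one of the functions, a strategy $x$ and a displacement $\mathbf d=(d_1,\dots,d_k)$. If the function is a follower's cost, at most $m$ blocks $d_j$ may be nonzero. The answer consists of the exact $\mathbf y^*(x)$ and a gradient estimate as above at $(x,\mathbf y^*(x)+\mathbf d)$.

The profiles in (1) correspond to $m=1$. We set $\bar m=\min\{m,k^{2/3}\}$ for the $m$-deviation oracle and $\bar m=k^{2/3}$ for the standard oracle. Algorithms may be arbitrary measurable, adaptive and randomized procedures.

## 3 Stackelberg Games with Multiple Followers

Define
$$
\Lambda(w,v)=\nabla f(w)+DV(w)^\top v,
$$
and let $\Lambda_x$ and $\Lambda_y$ be its two blocks. The map $\Lambda_y(w,\cdot)$ is affine, $\mu_g$-strongly monotone and $\ell_{g,1}$-Lipschitz. Its zero $v^*(w)$ satisfies $\|v^*(w)\|\le B$.

**Lemma 3.1.** The map $\mathbf y^*$ is $\kappa$-Lipschitz, and $\nabla F$ is Lipschitz with constant $\ell_{F,1}=4\kappa^2L$. For all $x$, $w$ and $v$,
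$$
\|\nabla F(x)-\Lambda_x(w,v)\|\le2\kappa L\|w-w^*(x)\|+\ell_{g,1}\|v-v^*(w)\|.
$$

This lemma is standard. All omitted proofs are in the appendices.

We work with $\Lambda$ because differentiating (1) with $y^*_{-i}$ frozen, as in Algorithm 1 of Niu et al., loses the followers' influence on each other. For example, take $g_1=\frac12(y_1-x)^2$, $g_2=\frac12(y_2-y_1)^2$ and $f=\sin y_2$. Every minimizer of (1) in $\mathbf y$ has $y_1=x$, so the frozen derivative vanishes identically, although $F(x)=\sin x$. We therefore do not rely on their convergence theorem.

## 4 The Fully First-order Method

### 4.1 Coalition Deviations

Fix $w$, $v$, a radius $\tau>0$ and an integer $p\ge1$. Write $v=\sum_i\|v_i\|e_i$, where $e_i$ is a unit vector supported on the block of follower $i$. When we add $e_i$ to $w$, its $x$-part is zero.

Independently for each $i$, draw a uniformly random set of $p-1$ other followers. Draw independent $s_j$ uniform on $[-\tau,\tau]$ for its members, and put $w_i=w+\sum_js_je_j$. With $\hat\nabla$ denoting oracle answers, define
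$$
\hat\Lambda(w,v)=\hat\nabla f(w)+\sum_{i=1}^k\|v_i\|\,\frac{\hat\nabla g_i(w_i+\tau e_i)-\hat\nabla g_i(w_i-\tau e_i)}{2\tau}.\tag{2}
$$
One sample costs $2k+1$ queries, and each query moves at most $p$ followers away from $w$.

**Intuition.** For $p=1$, each follower is examined at different profiles, and $k$ errors of size $\tau$ can combine to $\sqrt k\,\tau$. For $p=k$, the followers are examined at common profiles, but these lie about $\sqrt k\,\tau$ away from $w$. Intermediate sizes beat both extremes. A directional derivative of $V$ is the sum of a smooth map and a uniformly small map. The smooth part cancels to first order by symmetry. The small part is bounded in norm at each profile, and each profile is shared by $p$ followers.

**Lemma 4.1.** Let $1\le p\le k^{2/3}$. Then
$$
\|\mathbb E\hat\Lambda(w,v)-\Lambda(w,v)\|\le4\ell_{g,2}\|v\|\frac{\sqrt k}{p^{1/4}}\,\tau,
$$
and the variance of $\hat\Lambda(w,v)$ is at most $\sigma^2+\|v\|^2\big(\sigma^2/(2\tau^2)+\ell_{g,2}^2\,p\,\tau^2\big)$.

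*Proof.* By symmetry of the Hessian, $\nabla^2g_i\,e_i=DV^\top e_i$. Hence
$$
\frac{\nabla g_i(w_i+\tau e_i)-\nabla g_i(w_i-\tau e_i)}{2\tau}=\frac1{2\tau}\int_{-\tau}^{\tau}DV(w_i+s_ie_i)^\top e_i\,ds_i.\tag{3}
$$
This vector is within $\ell_{g,2}\sqrt p\,\tau$ of $DV(w)^\top e_i$. The terms of (2) are independent, so the variance bound follows.

For the bias, fix a unit vector $u$ in $w$-space. Let $E$ be the isometry $s\mapsto\sum_js_je_j$ on $\mathbb R^k$, and let $\lambda=p^{1/4}\tau$. Define two maps from $\mathbb R^k$ to $\mathbb R^k$:
$$
\phi(s)=E^\top DV(w+Es)\,u,\qquad
\tilde\phi(s)=E^\top\frac{V(w+Es+\lambda u)-V(w+Es)}{\lambda}.
$$
By Assumption 2, $\phi$ is $\ell_{g,2}$-Lipschitz, $\|\phi-\tilde\phi\|\le\ell_{g,2}\lambda/2$ everywhere, and $D\tilde\phi$ is $(2\ell_{g,2}/\lambda)$-Lipschitz.

Let $s\in\mathbb R^k$ have a uniformly random support $S$ of size $p$, with independent entries uniform on $[-\tau,\tau]$ there. Define $s'$ and $S'$ in the same way with size $p-1$. For $\chi:\mathbb R^k\to\mathbb R^k$, define vectors by
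$$
\mathrm{In}(\chi)_i=\mathbb E[\chi_i(s)\mid i\in S],\qquad \mathrm{Out}(\chi)_i=\mathbb E[\chi_i(s')\mid i\notin S'].
$$
We have $\Pr[i\in S]=p/k$. Also $\Pr[i\notin S']\ge1/3$, because $p\le k^{2/3}\le(2k+1)/3$. Jensen's inequality in each coordinate gives
$$
\|\mathrm{In}(\chi)\|^2\le\frac kp\,\mathbb E\|\chi(s)\|^2,\qquad\|\mathrm{Out}(\chi)\|^2\le3\,\mathbb E\|\chi(s')\|^2.\tag{4}
$$
By (3) and the Cauchy–Schwarz inequality,
$$
\langle\mathbb E\hat\Lambda-\Lambda,u\rangle=\sum_i\|v_i\|\big(\mathrm{In}(\phi)_i-\phi_i(0)\big)\le\|v\|\,\|\mathrm{In}(\phi)-\phi(0)\|.
$$
Now decompose
$$
\mathrm{In}(\phi)-\phi(0)=\mathrm{In}(\phi-\tilde\phi)+\big[\mathrm{In}(\tilde\phi)-\mathrm{Out}(\tilde\phi)\big]+\mathrm{Out}(\tilde\phi-\phi)+\mathrm{Out}(\phi-\phi(0)).
$$
The law of $s$ given $i\in S$ is obtained from the law of $s'$ given $i\notin S'$ by adding an independent uniform entry in position $i$. That entry has mean zero and variance $\tau^2/3$. By Taylor's theorem, each coordinate of the bracket is therefore at most $\ell_{g,2}\tau^2/(3\lambda)$ in absolute value. Applying (4) to the other three terms gives
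$$
\|\mathrm{In}(\phi)-\phi(0)\|\le\ell_{g,2}\left(\sqrt{\frac kp}\,\frac\lambda2+\frac{\sqrt k\,\tau^2}{3\lambda}+\lambda+2\sqrt p\,\tau\right).
$$
The four summands are at most $\frac12$, $\frac13$, $1$ and $2$ times $\sqrt k\,p^{-1/4}\tau$. The last comparison uses $p\le k^{2/3}$. ∎

### 4.2 Algorithm

Set $p=\lfloor\bar m\rfloor$ and
$$
\beta=\frac{\epsilon}{128\kappa},\qquad
\tau=\frac{\beta p^{1/4}}{4\ell_{g,2}B\sqrt k},\qquad
\nu^2=\sigma^2+\beta^2+\frac{8k\ell_{g,2}^2B^4\sigma^2}{\sqrt p\,\beta^2}.
$$
By Lemma 4.1, $\hat\Lambda(w,v)$ has bias at most $\beta$ and variance at most $\nu^2$ whenever $\|v\|\le B$. Also set
$$
\alpha=\frac{\epsilon}{8\ell_{F,1}},\qquad
T_0=\left\lceil\frac{128\ell_{F,1}\Delta}{\epsilon^2}\right\rceil,\qquad
J=\left\lceil4\kappa^2\log\max\Big\{6,\frac L\beta,\frac{\ell_{f,0}}\beta\Big\}\right\rceil.
$$
Both inner loops run $J$ steps of the projected minibatch iteration in Lemma B.1.

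**Algorithm 1.** Start with $x_0=0$ and $\mathbf z_{-1}=0$. For $t=0,\dots,T_0-1$:

1. Compute an approximate zero $\mathbf z_t$ of $V(x_t,\cdot)$, starting from $\mathbf z_{t-1}$, with tolerance $\beta/L$. With the deviation oracle, take $\mathbf z_t=\mathbf y^*(x_t)$ instead. Put $w_t=(x_t,\mathbf z_t)$.
2. Compute an approximate zero $v_t$ of $\Lambda_y(w_t,\cdot)$ in the ball of radius $B$, starting from $0$, with tolerance $\beta/\mu_g$ and samples (2).
3. Let $\bar\Lambda_t$ be the mean of $\lceil\nu^2/\beta^2\rceil$ samples of $\hat\Lambda_x(w_t,v_t)$.
4. Set $x_{t+1}=x_t-\alpha\bar\Lambda_t/\|\bar\Lambda_t\|$, with $0/0=0$.

Return $(x_t,\mathbf z_t)$ for a uniformly random $t\in\{0,\dots,T_0-1\}$.

## 5 Complexity Analysis

**Theorem 5.1 (Upper bound).** Let Assumptions 1–3 hold and let $0<\epsilon\le\min\{\kappa\sqrt{L\Delta},\,L^2/\mu_g\}$. With either oracle, Algorithm 1 returns an $\epsilon$-stationary Stackelberg equilibrium with probability at least $2/3$. Its number of queries is at most an absolute constant times
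$$
\frac{k^2}{\sqrt{\bar m}}\,\frac{\kappa^6B^2L^3\Delta\sigma^2}{\epsilon^6}
+k^2\,\frac{\kappa^4L(1+L^2/\mu_g^2)\Delta\sigma^2}{\epsilon^4}
+k\,\frac{\kappa^4L\Delta}{\epsilon^2}\log\Big(2+\frac{\kappa(L+\ell_{f,0})}{\epsilon}\Big).
$$
With the deviation oracle, the factor $k^2$ in the second term improves to $k$.

**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $\kappa\ge3$, $\sigma>0$ and $L_-=\min\{\ell_{f,1},B\ell_{g,2}\}$, and let $0<\epsilon\le c\min\{\ell_{f,0},\sqrt{L_-\Delta}\}$. Consider a randomized algorithm for either oracle that makes at most
$$
c\,\frac{k^2}{\sqrt{\bar m}}\,\frac{B^2L_-^3\Delta\sigma^2}{\epsilon^6}
$$
queries. There are a game satisfying Assumptions 1–3 and an admissible noise law for which its output has $\|\nabla F(x)\|>\epsilon$ with probability at least $1/2$.

In this game the followers are scalar, each $g_i$ is $\ell_{g,1}$-smooth with an $\ell_{g,2}$-Lipschitz Hessian, and only the blocks $\nabla_xg_i$ are noisy.

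**Theorem 5.3 (All parameters).** There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\kappa\ge6$, $\sigma>0$, $\ell_{f,1}\le B\ell_{g,2}$, $\Delta\le\mu_g\ell_{f,0}/\ell_{g,2}$ and $0<\epsilon\le c\kappa\sqrt{L\Delta}$. Consider a randomized algorithm that makes at most
$$c\,k^{5/3}\kappa^6B^2L^3\Delta\sigma^2\epsilon^{-6}$$
standard queries. For some game satisfying Assumptions 1–3 and some admissible noise law, its output has $\|\nabla F(x)\|>\epsilon$ with probability at least $1/2$.

Theorems 5.1 and 5.2 immediately give the following.

**Corollary 5.4.** Fix the constants in Assumptions 1–3 with $\kappa\ge3$, and fix $\sigma>0$. There is $\epsilon_0>0$, independent of $k$ and $m$, for which the query complexity at success probability $2/3$, over all dimensions, is as follows.

| Oracle | Range | Complexity |
|---|---|---|
| Unilateral deviations ($m=1$) | $\epsilon\le\epsilon_0$ | $\Theta(k^2\epsilon^{-6})$ |
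| $m$-deviation | $\epsilon\le\epsilon_0$ | $\Theta\big(k^2\epsilon^{-6}/\sqrt{\min\{m,k^{2/3}\}}\big)$ |
| Standard | $\epsilon\le\epsilon_0k^{-1/6}$ | $\Theta(k^{5/3}\epsilon^{-6})$ |

### 5.1 Proof Sketch

The upper bound uses $O(\epsilon^{-2})$ outer steps. Each needs $O(\tau^{-2}\epsilon^{-2})$ samples of (2), at $2k+1$ queries per sample. Lemma 4.1 permits $\tau\asymp\epsilon\,\bar m^{1/4}/\sqrt k$, which gives the leading term.

For the lower bound, we make the leader discover $T\asymp\epsilon^{-2}$ hidden directions in sequence. The next direction is visible only through one bounded scalar $q(x)$. In rescaled units, each follower responds to $q$ with strength $a=k^{-1/2}$. We confine the visible part of this response to a window of width $h=a\bar m^{1/4}$ in the follower's own action. A gradient then carries a signal of order $ah\epsilon^2$, which noise can hide for order $(ah\epsilon^2)^{-2}=k^2\bar m^{-1/2}\epsilon^{-4}$ queries.

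Such narrow windows would make $V$ too curved at profiles where many followers leave them together. We therefore couple the followers so that the windows switch off at those profiles. When $\bar m=k^{2/3}$, such profiles are far enough from equilibrium that the whole response can be switched off as well.

### 5.2 The Hard Game

Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\gamma=1-\omega$. Since $\gamma\ge0$ has a bounded second derivative,
$$
\gamma'^2\le C\gamma.\tag{5}
$$

**The chain.** Let $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, and let $u_1,\dots,u_T\in\mathbb R^d$ be unit vectors. Put
$$
s_t=\sqrt{1+\|x_t\|^2},\qquad\hat x_t=x_t/s_t,\qquad\xi_t=\langle u_t,\hat x_t\rangle\in(-1,1),\qquad\xi_0=1.
$$
Let $\Psi(\xi)=\gamma(8\xi)$ for $\xi\ge0$, and $\Psi(\xi)=0$ otherwise. Then $\Psi$ is smooth and nondecreasing, vanishes for $\xi\le1/8$, and equals $1$ for $\xi\ge1/4$. Define
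$$
\Phi=\sum_{t=1}^T\big[s_t-\Psi(\xi_{t-1})(1+\xi_t)\big],\qquad
q=\sum_{t=1}^T\Psi(\xi_{t-1})\,\xi_t\,\omega\Big(2\sum_{r\ge t}\gamma(20\xi_r)\Big),\qquad P=\Phi+q.
$$
We write $\partial_r$ for the partial derivative in $\xi_r$, with $s_1,\dots,s_T$ held fixed.

**Lemma 5.5.**

(a) $\Phi(0)-\inf\Phi\le2T$, and $\|\nabla\Phi(x)\|>1/5$ whenever $\xi_T<1/4$.

(b) $q(0)=0$ and $|q|\le1$. The first three derivatives of $q$ in $x$ have norm at most $C$. Also $\|\nabla P\|\le C\sqrt T$ and $\|\nabla^2P\|\le C$.

(c) Suppose $|\xi_r|\le\eta<1/20$ for all $r\ge t$. Then $\partial_rP=0$ for $r\ge t$, $\partial_rq=0$ for $r>t$, and $|\partial_tq|\le1$. If $\partial_tq\ne0$, then $|q|\le\eta$.

**The followers.** Put $n=\bar m$, $a=k^{-1/2}$, $h=an^{1/4}$ and $h_l=2^lh$. Note that $a\le h\le1$. For a scalar $q$ and $\mathbf y\in\mathbb R^k$, define
$$
N(\mathbf y)=\sum_j\gamma(y_j),\qquad\psi(t)=t\big(\omega(t/2)-\omega(t)\big),
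$$
$$
K_i(q,\mathbf y)=q\,\omega\Big(\frac q{n^{1/4}}\Big)\,\omega\Big(\frac{N(\mathbf y)}{2n}\Big)\,\psi(y_i),
$$
$$
G_i(q,\mathbf y)=a\,\omega(\|\mathbf y\|^2)\Big[q\,y_i-\sum_{l\ge0}h_l^2\,K_i\Big(\frac q{h_l},\frac{\mathbf y}{h_l}\Big)\Big].
$$
The function $N$ is a smooth count of the deviating followers. The sum over $l$ is locally finite because $\psi$ vanishes on $[-1,1]$. Let $W=(\partial_{y_i}G_i)_{i\in[k]}$.

**Lemma 5.6.** For every real $n\in[1,k^{2/3}]$, the following hold.

(a) If $\|\mathbf y\|_\infty<a$, then $W_i(q,\mathbf y)=aq$ for all $i$.

(b) Let $|q|<h$. If at most $n$ entries of $\mathbf y$ exceed $h$ in absolute value, then $|\partial_qG_i|\le2ah$ for all $i$. When $n=k^{2/3}$, this bound holds for every $\mathbf y$.

(c) For $|q|\le1$, we have $\|DW\|\le C$, $\|D^2W\|\le C$ and $\|D^jG_i\|\le C$ for $j\le3$.

*Proof.* (a) On this open set, $\|\mathbf y\|<1$ and $|y_i|<h$. So $G_i=aqy_i$ there.

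(b) Suppose $N(\mathbf y/h)\le2n$. Then $N(\mathbf y/h_l)\le2n$ for all $l$, so both cutoffs in $K_i$ equal $1$ at every scale. The sum telescopes to $qy_i(1-\omega(y_i/h))$. Thus, for all $|q|<h$,
$$
G_i=a\,\omega(\|\mathbf y\|^2)\,q\,y_i\,\omega(y_i/h),
$$
and $|\partial_qG_i|\le2ah$. This proves the first claim.

If $n=k^{2/3}$, then $h^{-2}=n$. Since $\gamma(t)\le t^2$, we get $N(\mathbf y/h)\le n\|\mathbf y\|^2$. Hence either $N(\mathbf y/h)\le2n$, or $\|\mathbf y\|^2>2$ and $G_i(\cdot,\mathbf y)=0$.

(c) We first bound a single scale. Let $K=(K_i)_i$ and $K'=(\partial_{y_i}K_i)_i$. Each has the form $Z(q)Y(\mathbf y)$, where $Z(q)=q\,\omega(q/n^{1/4})$ satisfies $|Z^{(j)}|\le Cn^{(1-j)/4}$ for $j\le3$. With functions applied entrywise, $Y$ is
$$
\omega\big(\tfrac N{2n}\big)\psi(\mathbf y)\qquad\text{or}\qquad
\omega\big(\tfrac N{2n}\big)\psi'(\mathbf y)+\tfrac1{2n}\,\omega'\big(\tfrac N{2n}\big)(\psi\gamma')(\mathbf y).
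$$
It suffices to consider the set $N\le4n$, outside which $Y$ vanishes. There (5) gives $\|\nabla N\|\le C\sqrt n$, while $D^2N$ and $D^3N$ are diagonal with bounded entries. So the first three derivatives of $\omega(N/2n)$ and $\omega'(N/2n)$ have norm at most $C/\sqrt n$.

The functions $\psi$, $\psi'$ and $\psi\gamma'$ are smooth and compactly supported, and their squares are at most $C\gamma$. For $|t|\le2$ this follows from $\psi(t)=t\gamma(t)$ and (5), and for $|t|\ge2$ it follows from $\gamma=1$. The corresponding entrywise maps therefore have norm at most $C\sqrt n$ on our set. Their first two derivatives are diagonal and bounded by $C$.

The product rule now gives $\|Y\|\le C\sqrt n$ and $\|DY\|,\|D^2Y\|\le C$. Hence, for $H\in\{K,K'\}$,
$$
\|H\|\le Cn^{3/4},\qquad\|DH\|\le Cn^{1/2},\qquad\|D^2H\|\le Cn^{1/4}.\tag{6}
$$
It also gives $\|D^jK_i\|\le Cn^{1/4}$ for each $i$ and $0\le j\le3$.

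Next we sum over scales. Write $G_i=\omega(\|\mathbf y\|^2)U_i$, with $U=(U_i)_i$ and $U'=(\partial_{y_i}U_i)_i$. We may assume $\|\mathbf y\|<2$. Then only scales with $h_l\le2$ contribute, and there are at most $C\log(2k)$ of them. We have
$$
U'=aq\mathbf 1-a\sum_lh_lK'(q/h_l,\mathbf y/h_l),\qquad\|a\mathbf 1\|=1.
$$
By (6), the second term and its first two derivatives are bounded by constants times
$$
an^{3/4}\sum_lh_l\le4,\qquad a\sqrt n\log(2k)\le k^{-1/6}\log(2k)\le C,\qquad an^{1/4}\sum_lh_l^{-1}\le2,
$$
respectively. The same bounds hold for $U$, whose summands have an extra factor $h_l\le2$. Finally,
$$
W=\omega(\|\mathbf y\|^2)\,U'+2\omega'(\|\mathbf y\|^2)\,\mathbf y\odot U,
$$
where the entrywise product $\odot$ is a bilinear map of norm $1$. This bounds $DW$ and $D^2W$.

For $j\le3$, scale $l$ contributes at most $Can^{1/4}h_l^{2-j}\le C2^{-l}$ to $\|D^jU_i\|$. Summing over $l$ bounds $D^jG_i$. ∎

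The last ingredient limits how fast hidden directions can be found.

**Lemma 5.7.** Let $\pi\in(0,1]$, $\eta>0$, an integer $Q\le T/(4\pi)$ and $d\ge Q+4T(Q+1)/\eta^2$ be given. Draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere. Consider an oracle with the following properties.

1. Each query specifies a point $\bar x\in(\mathbb R^d)^T$, possibly with other data, and triggers a fresh coin $b\sim\mathrm{Bernoulli}(\pi)$.
2. The answer is a fixed function of the query, $b$, $\xi(\bar x)$ and $\sum_r\varphi_r\nabla\xi_r(\bar x)$. The coefficients $\varphi_r$ are fixed functions of the query, $b$ and $\xi(\bar x)$.
3. If $|\xi_r(\bar x)|\le\eta$ for all $r\ge t$, then $\varphi_r=0$ for all $r\ge t+b$.

Then any point $\bar x$ output after at most $Q$ queries satisfies $|\xi_T(\bar x)|\le\eta$ with probability at least $1/2$.

**Proof of Theorem 5.2.** We choose a small absolute constant $c_0$, and then choose $c$ small in terms of $c_0$. Put
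$$
\varrho=\frac{c_0L_-}B,\qquad R=\frac{10\epsilon}{B\varrho},\qquad T=\Big\lfloor\frac{\Delta}{B\varrho R^2}\Big\rfloor.
$$
The bound on $\epsilon$ ensures $T\ge1$. Define
$$
g_i(x,\mathbf y)=\mu_gy_i^2-\varrho R^3\,G_i\big(q(x/R),\mathbf y/R\big),\qquad
f(x,\mathbf y)=\frac{B\varrho R^2}2P(x/R)-\ell_{f,0}\,a\sum_iy_i.\tag{7}
$$

*The assumptions.* We have $V=2\mu_g\mathbf y-\varrho R^2W(q(x/R),\mathbf y/R)$. By Lemmas 5.5(b) and 5.6(c), the second term has first derivative at most $C\varrho R=10C\mu_g\epsilon/\ell_{f,0}\le\mu_g$. Its second derivative is at most $C\varrho\le\ell_{g,2}$. So $V$ is $\mu_g$-strongly monotone and $3\mu_g$-Lipschitz, and $DV$ is $\ell_{g,2}$-Lipschitz.

The same lemmas give $\|\nabla^2g_i\|\le3\mu_g$, $\|D^3g_i\|\le\ell_{g,2}$ and $\|\nabla^2f\|\le CB\varrho\le\ell_{f,1}$. Also $\|\nabla_{\mathbf y}f\|=\ell_{f,0}$.

Consider the profile whose entries all equal $a\varrho R^2q(x/R)/(2\mu_g)$. These entries are smaller than $aR$ in absolute value. By Lemma 5.6(a), the profile is a zero of $V(x,\cdot)$, so it is $\mathbf y^*(x)$. Hence $\mathbf y^*(0)=0$ and
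$$
F(x)=\tfrac12B\varrho R^2\,\Phi(x/R).
$$
By Lemma 5.5(a), the gap is at most $\Delta$, and $\|\nabla F(x)\|>\epsilon$ whenever $\xi_T(x/R)<1/4$.

*The noise.* Put $\eta=h/40$, $\delta=2ah\varrho R^2$ and $\pi=\min\{1,\delta^2/\sigma^2\}$. With the chain evaluated at $\bar x=x/R$,
$$
\nabla_xg_i=-\varrho R^2\,\partial_qG_i\sum_r\partial_rq\,\nabla\xi_r.
$$
Let $t\in\{1,\dots,T+1\}$ be the least index such that $|\xi_r|\le\eta$ for all $r\ge t$. The oracle multiplies the term $r=t$, if there is one, by $b/\pi$. It reports everything else exactly, so it is unbiased.

We claim that this term has norm at most $\delta$ at every permitted query. If it is nonzero, then $|q|\le\eta<h$ by Lemma 5.5(c). If $\bar m=k^{2/3}$, Lemma 5.6(b) applies at every profile. Otherwise $\bar m=m$, and all but $m$ entries of $\mathbf y/R$ have their equilibrium values. These are smaller than $a\le h$ in absolute value, so Lemma 5.6(b) applies again. Since $|\partial_tq|\le1$ and $\|\nabla\xi_t\|\le1$, the claim follows. The variance is thus at most $\delta^2(1/\pi-1)\le\sigma^2$.

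*The count.* The quantities $\mathbf y^*(x)$, $\nabla_{\mathbf y}g_i$ and $\nabla_{\mathbf y}f$ depend on the hidden vectors only through $\xi(\bar x)$. Together with Lemma 5.5(c), this shows that the oracle has the three properties in Lemma 5.7. For large enough $d$, an algorithm with at most $T/(4\pi)$ queries therefore fails with probability at least $1/2$. By averaging, it does so for some fixed $u_1,\dots,u_T$. Since $a^2h^2=\sqrt{\bar m}/k^2$,
$$
\frac T{4\pi}\ge\frac{\Delta}{8B\varrho R^2}\cdot\frac{\sigma^2}{\delta^2}
=\frac{k^2}{32\sqrt{\bar m}}\cdot\frac{\Delta\sigma^2}{B\varrho^3R^6}.\tag{8}
$$
Substituting $R$ and $\varrho$ completes the proof. ∎

**Conclusion.** Under Assumptions 1–3, with noisy gradients and at high accuracy, the optimal exponent of the number of followers is $5/3$. Restricting a method to unilateral deviations raises it to $2$.

**Future Work.** For the standard oracle and $\epsilon\gg k^{-1/6}$, our upper bound is dominated by the cost $k^2\epsilon^{-4}$ of solving the followers' game. We do not know whether this cost is necessary. It would also be useful to remove the restriction on $\Delta$ in Theorem 5.3, and to treat oracles that let one sample be reused at several profiles.

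## A Missing Proofs

### Proof of Lemma 3.1

Strong monotonicity gives $\|(D_{\mathbf y}V)^{-1}\|\le1/\mu_g$. By the implicit function theorem, $\|D\mathbf y^*\|\le\kappa$, $\|Dw^*\|\le2\kappa$ and $DV(w^*)Dw^*=0$. Hence
$$\nabla F(x)=Dw^*(x)^\top\Lambda(w^*(x),v^*(w)).$$
Since $\Lambda_y(w,v^*(w))=0$, we also have
$$\Lambda_x(w,v^*(w))=Dw^*(x)^\top\Lambda(w,v^*(w)).$$
The map $\Lambda(\cdot,v)$ is $L$-Lipschitz for $\|v\|\le B$, and $\Lambda_x(w,\cdot)$ is $\ell_{g,1}$-Lipschitz. The stated inequality follows. Taking $w=w^*(x')$ and $v=v^*(w)$ in it gives the Lipschitz constant of $\nabla F$. ∎

### Proof of Theorem 5.1

*Step 1.* A sample of $V$ costs $k$ queries, is unbiased and has variance at most $k\sigma^2$. We claim that
$$\mathbb E\|\mathbf z_t-\mathbf y^*(x_t)\|^2\le2\beta^2/L^2.$$
For $t=0$, the initial squared distance is at most $1$. For $t\ge1$, induction and $\kappa\alpha=4\beta/L$ bound its expectation by $4\beta^2/L^2+2\kappa^2\alpha^2=36\beta^2/L^2$. In both cases, Lemma B.1 and the choice of $J$ prove the claim.

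*Steps 2 and 3.* Lemma B.1, applied conditionally on $w_t$, gives $\mathbb E\|v_t-v^*(w_t)\|^2\le6\beta^2/\mu_g^2$. Step 3 adds an expected error of at most $2\beta$. By Lemma 3.1, the error $\mathrm{err}_t=\bar\Lambda_t-\nabla F(x_t)$ satisfies
$$
\mathbb E\|\mathrm{err}_t\|\le(2\sqrt2+\sqrt6+2)\kappa\beta\le\epsilon/16.
$$

*Step 4.* Smoothness of $F$ gives
$$
F(x_{t+1})\le F(x_t)-\alpha\|\nabla F(x_t)\|+2\alpha\|\mathrm{err}_t\|+\ell_{F,1}\alpha^2/2.
$$
Summing over $t$, the output satisfies
$$
\mathbb E\|\nabla F(x_t)\|\le\frac{\Delta}{\alpha T_0}+\frac\epsilon8+\frac\epsilon{16}\le\frac\epsilon4.
$$
Each $g_i$ is $\mu_g$-strongly convex in $y_i$. So the largest gain of any follower from deviating is at most $\|V(w_t)\|^2/(2\mu_g)$. Its expectation is at most $\mu_g\epsilon^2/(128L)^2\le\epsilon/12$. By Markov's inequality, the failure probability is at most $1/4+1/12=1/3$.

*Queries.* In each outer iteration, Step 1 costs at most $k\big(J+16k\sigma^2L^2/(\mu_g\beta)^2\big)$ standard queries, or one deviation query. Steps 2 and 3 cost at most $(2k+1)(J+1+17\nu^2/\beta^2)$ queries. With the deviation oracle these are permitted, because $w_t=w^*(x_t)$ and $p\le m$. Multiply by $T_0=O(\kappa^2L\Delta/\epsilon^2)$, and use $p\ge\bar m/2$ and $B\ell_{g,2}\le L$. ∎

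### Proof of Theorem 5.3

Put $\varrho=c_0\ell_{g,2}$, $R=80\epsilon/(\kappa B\varrho)$ and $T=\lfloor\Delta/(B\varrho R^2)\rfloor$. Since $L\le2B\ell_{g,2}$, we have $T\ge1$ for small $c$.

Follower $k$ chooses $z\in(\mathbb R^d)^T$ and has cost
$$g_k=\mu_g\|z\|^2-\tfrac12\ell_{g,1}\langle x,z\rangle.$$
Thus $z^*=\kappa x/4$. This is the usual amplification device, used for example by Zhang et al. (2026).

Followers $1,\dots,k-1$ have the costs (7), built for $k-1$ followers with $n=(k-1)^{2/3}$ and with $z$ in place of $x$. Follower 1 also controls a scalar $y_0$, and we add
$$\mu_gy_0^2-\varrho R^2y_0\big(P(z/R)-P(0)\big)$$
to its cost. The leader's cost is linear:
$$
f=\tfrac12\ell_{f,0}\Big(y_0-a\sum_{i=1}^{k-1}y_i\Big).
$$

The operator $V$ is the sum of $2\mu_g$ times the followers' variables, the term $-\ell_{g,1}x/2$ in block $k$, and a remainder. By Lemmas 5.5(b) and 5.6(c), the remainder has second derivative at most $C\varrho\le\ell_{g,2}$. Its first derivative is at most
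$$
C\varrho R\sqrt T\le C\sqrt{\varrho\Delta/B}\le C\sqrt{c_0}\,\mu_g\le\mu_g.
$$
Since $3\mu_g+\ell_{g,1}/2\le\ell_{g,1}$, Assumptions 1 and 2 hold. Here we claim smoothness only for $V$, as Assumption 2 requires, and not for the individual cost $g_1$.

Solving for the equilibrium as before gives $\mathbf y^*(0)=0$ and
$$
F(x)=\tfrac14B\varrho R^2\big(\Phi(\kappa x/(4R))-P(0)\big).
$$
So Assumption 3 holds, and $\|\nabla F(x)\|>\epsilon$ whenever $\xi_T(\kappa x/(4R))<1/4$.

Apply the noise from the proof of Theorem 5.2 to the $z$-gradient of the terms involving $G_i$. By Lemma 5.5(c), the added term involving $P$ contributes nothing to $\varphi_r$ for $r\ge t$. Lemma 5.7 therefore applies, with $\bar x=z/R$ for queries and $\bar x=\kappa x/(4R)$ for the output. Inequality (8), with $k-1$ followers and the present $R$ and $\varrho$, gives the bound. ∎

## B Auxiliary Lemmas

### B.1 Auxiliary Lemma for Section 4

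**Lemma B.1.** Let $A$ be $\mu_g$-strongly monotone and $\ell_{g,1}$-Lipschitz, with its zero $v^*$ in a closed convex set $\mathcal K$. Suppose that on $\mathcal K$ we can draw independent samples of $A$ with bias at most $\beta_0$ and variance at most $\nu_0^2$. Put $\theta=1/(2\kappa^2)$ and fix a tolerance $\zeta>0$. Starting in $\mathcal K$, iterate
$$
v_{j+1}=\Pi_{\mathcal K}\Big(v_j-\frac{2\theta}{\mu_g}\bar A_j\Big),\qquad j=0,\dots,J-1,
$$
where $\bar A_j$ is the mean of $M_j=1+\big\lfloor8\theta\nu_0^2(1-\theta)^{(J-1-j)/2}/(\mu_g\zeta)^2\big\rfloor$ samples at $v_j$. This uses at most $J+16\nu_0^2/(\mu_g\zeta)^2$ samples, and
$$
\mathbb E\|v_J-v^*\|^2\le e^{-\theta J}\,\mathbb E\|v_0-v^*\|^2+4\beta_0^2/\mu_g^2+\zeta^2.
$$

*Proof.* The exact step contracts distances by a factor $\sqrt{1-\kappa^{-2}}\le1-\theta$, and the projection is nonexpansive. Convexity of the square gives $((1-\theta)s+t)^2\le(1-\theta)s^2+t^2/\theta$. Hence $D_j=\mathbb E\|v_j-v^*\|^2$ satisfies
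$$
D_{j+1}\le(1-\theta)D_j+\frac{4\theta\beta_0^2}{\mu_g^2}+\frac{4\theta^2\nu_0^2}{\mu_g^2M_j}.
$$
Both claims follow by summing and using $\sum_{i\ge0}(1-\theta)^{i/2}\le2/\theta$. ∎

### B.2 Auxiliary Lemmas for Section 5

**Proof of Lemma 5.5.** (a) We have $\Phi(0)=T-1$ and $\Phi\ge-T$.

Let $t$ be the first index with $\xi_t<1/4$, and drop the subscript $t$ from $s$, $\xi$, $u$ and $\hat x$. Then $\Psi(\xi_{t-1})=1$ and $\nabla\xi=(u-\xi\hat x)/s$. Therefore
$$
\nabla_{x_t}\Phi=\hat x-\frac As(u-\xi\hat x),\qquad A=1+\Psi'(\xi)(1+\xi_{t+1})\ge1,
$$
where $A=1$ if $t=T$. Since $\|\hat x\|^2=1-s^{-2}$,
$$
\langle\nabla_{x_t}\Phi,\hat x-u\rangle=1-s^{-2}-\xi+\frac As\big(1-\xi^2-\xi s^{-2}\big)\ge1-\xi-\xi^2s^{-2}-\xi s^{-4}.
$$
The inequality holds because the parenthesis is positive and $A/s\ge s^{-2}$. The last expression is at least $1$ for $-1<\xi\le0$, and at least $7/16$ for $0<\xi<1/4$. As $\|\hat x-u\|\le2$, we get $\|\nabla\Phi\|\ge7/32>1/5$.

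(b) The map $x_t\mapsto\hat x_t$ is $1$-Lipschitz, and its first three derivatives are bounded by absolute constants. The same holds for $x\mapsto\xi$, which acts on separate blocks. The gradient of $\Phi$ has $T$ bounded blocks, and its Hessian is block tridiagonal with bounded blocks.

Let $q_t$ be the $t$-th term of $q$. It is supported in the closed set
$$\{\xi_{t-1}\ge1/8,\ \ |\xi_r|\le1/10\text{ for all }r\ge t\}.$$
These sets are pairwise disjoint, so it suffices to bound one term. On its support, the sum $\sum_{r\ge t}\gamma(20\xi_r)$ is at most $1$. Its gradient in $\xi$ is then bounded because of (5), and its second and third derivatives are diagonal with bounded entries. The chain and product rules give the derivative bounds. Clearly $|q|\le1$ and $q(0)=0$.

(c) Work in a small neighborhood of $\xi$. There, the terms of $\Phi-\sum_rs_r$ and of $q$ with index above $t$ vanish. The terms with index below $t$ do not depend on $\xi_t,\dots,\xi_T$, because $\gamma(20\xi_r)=0$ for $r\ge t$. Finally $q_t=\Psi(\xi_{t-1})\xi_t$, which cancels the dependence of $\Phi$ on $\xi_t$.

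This proves the claims about derivatives. If $\partial_tq=\Psi(\xi_{t-1})\ne0$, then $\xi_{t-1}>1/8$. All earlier terms of $q$ then vanish, so $|q|=|q_t|\le\eta$. ∎

**Proof of Lemma 5.7.** We may assume that exactly $Q$ queries are made, and we treat the output as query $Q+1$. Fix the algorithm's random seed and the coins $b_1,\dots,b_Q$. Put $H_j=b_1+\dots+b_j$.

Consider a *censored run*, in which the $j$-th answer is computed after deleting the terms $r>H_j$ from $\sum_r\varphi_r\nabla\xi_r$. Call query $j$ *blind* if $|\xi_r|\le\eta$ for all $r>H_{j-1}$. By property 3, the deletion changes nothing at a blind query. So if every query of the censored run is blind, that run coincides with the true one.

Fix $r$ and all hidden vectors other than $u_r$. The queries $j$ with $H_{j-1}<r$ form an initial segment of fixed length at most $Q+1$. In the censored run, each of them depends on $u_r$ only through the earlier inner products $\langle u_r,\hat x_r^{(j')}\rangle$ with $j'<j$.

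Along this segment, choose orthonormal vectors $o_1,o_2,\dots$ by the Gram–Schmidt process, so that $\hat x^{(j)}_r\in\mathrm{span}(o_1,\dots,o_j)$. When a query adds no new direction, add one by a fixed rule. Then $o_j$ is determined by $\langle u_r,o_1\rangle,\dots,\langle u_r,o_{j-1}\rangle$.

By induction, given these numbers, the component of $u_r$ orthogonal to $o_1,\dots,o_{j-1}$ is uniform on a sphere of radius at most $1$ in a space of dimension at least $d-Q$. Hence $\mathbb E\langle u_r,o_j\rangle^2\le1/(d-Q)$. Since $\|\hat x_r^{(j)}\|<1$, Bessel's inequality gives
$$
\mathbb E\max_{j:\,H_{j-1}<r}\big(\xi_r^{(j)}\big)^2\le\frac{Q+1}{d-Q}\le\frac{\eta^2}{4T}.
$$
By Markov's inequality and a union bound over $r$, all queries are blind with probability at least $3/4$. Moreover, $\Pr[H_Q\ge T]\le Q\pi/T\le1/4$. With probability at least $1/2$, therefore, the two runs coincide, the output is blind and $H_Q<T$. In that event $|\xi_T|\le\eta$. ∎
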